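# Separating Diachronic from Static Entity Embeddings: A Near-Quadratic Lower Bound on Temporal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding models for temporal knowledge graphs either let entity vectors change with time, or keep them fixed and represent time elsewhere. Both designs can be fully expressive. We separate them by size, for all models whose scores are linear in a time-dependent vector. The length of that vector bounds what we call the *temporal rank*.

We give a world with $2n$ entities, one relation and $O(n^6)$ timestamps that the diachronic embedding of Goel et al. represents exactly in dimension one. On this world, every model of temporal rank $o(n^2/\log^8 n)$ fails, whatever its weights. Under every non-negative convex margin loss, its average loss is at least $1-o(1)$ times that of the zero predictor. It also misranks some query at almost every timestamp. Temporal rank $O(n^2)$ suffices for every world with $2n$ entities and one relation, so the bound is optimal up to logarithms.

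The proof extends Forster's sign-rank bound from second moments to higher moments, and from exact signs to convex losses. It also gives explicit $N\times N^{O(1/\alpha)}$ matrices of sign-rank $\Omega(N^{1-\alpha})$ for every fixed $\alpha\in(0,1)$, where Forster's bound cannot exceed $\sqrt N$.

## 1 Introduction

A temporal knowledge graph (KG) records dated facts such as (Chile, ExportsTo, Japan, 2014). Temporal KG completion asks for the facts that are missing from the record. Embedding approaches assign vectors to entities and relations, and score each candidate fact from these vectors.

A basic design decision is where time should enter. Many models keep entities static and attach time to the relation or to a separate timestamp vector [7, 11, 13, 16, 18]. Goel, Kazemi, Brubaker and Poupart [12] argued that static entities may be inadequate. They proposed *diachronic embeddings* (DE), in which each entity has sine features with its own frequencies. They supported the proposal with experiments and proved that one instance, DE-SimplE, is fully expressive.

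Full expressivity does not settle their hypothesis, because large enough static models are fully expressive too. The question is how much larger a static model must be. For reproducing *scores*, this is a rank computation. Completion, however, only requires putting true facts above false ones, and signs can often be reproduced in far lower rank than scores. The standard tool for signs is Forster's theorem [9]. With $n^2$ entity pairs it cannot certify a dimension above $n$, while the trivial upper bound is $n^2$.

In this paper, we close that gap up to logarithms for models that are linear in a time-dependent vector.

- With $O(n^6)$ timestamps, one sine per entity can force temporal rank $\Omega(n^2/\log^8 n)$. Asymptotically below this rank, a model gains nothing over the zero predictor under a convex loss (Theorem 1).
- The effect is typical. For DE-SimplE with only temporal features and uniformly random frequencies and phases, $n^{O(1/\alpha)}$ timestamps force temporal rank $\Omega(n^{2-\alpha})$ (Theorem 2).
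- An arbitrary query encoder, combined by inner product with static candidate vectors, needs dimension $\Omega(n/\log^4 n)$ already for $n^2$ timestamps (Theorem 3).

All three follow from one inequality about random signs and linear subspaces (Theorem 4). None of them assumes a bound on weights or margins.

## 2 Background and Notation

**Notation:** We write $[T]=\{1,\dots,T\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tensors. For three vectors, $\langle x,y,z\rangle=\sum_j x_jy_jz_j$. The letters $C,C_0,C_1$ denote absolute constants. The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs.

**Worlds:** The entities form two disjoint sets $A$ (heads) and $B$ (tails), each of size $n\ge2$. There is one relation $r$, and the timestamps are $[T]$. We evaluate the tuples $(v,r,u,t)$ with $v\in A$ and $u\in B$. A world sets $\varepsilon^t_{vu}=1$ if this tuple is a fact and $\varepsilon^t_{vu}=-1$ otherwise. We call the matrix $\varepsilon^t$ a *snapshot*.

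A model assigns real scores $\phi^t_{vu}$. It *represents* the world if $\varepsilon^t_{vu}\phi^t_{vu}>0$ for all tuples. It *ranks timestamp $t$ correctly* if, for every query $(v,r,?,t)$, each true tail scores strictly higher than each false tail.

**Diachronic Embedding [12]:** A temporal feature of entity $v$ has the form $a_v\sin(w_vt+b_v)$, and a static feature is constant. DE-DistMult gives each entity a vector $z^t_v$ of such features and uses the score $\langle z_v^t,z_r,z_u^t\rangle$. DE-SimplE gives each entity and relation two vectors and uses

$$\tfrac12\big(\langle z_v^t,z_r,\tilde z_u^t\rangle+\langle z_u^t,\tilde z_r,\tilde z_v^t\rangle\big).$$

Tying the two vectors shows that DE-SimplE contains DE-DistMult.

**One-Sine Worlds:** Given frequencies $w_v$, draw the phases $b_v$ uniformly from $[0,2\pi)$, independently of each other and of the frequencies. The *one-sine world* is

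$$\varepsilon^t_{vu}=\operatorname{sgn}\big(\sin(w_vt+b_v)\,\sin(w_ut+b_u)\big). \tag{1}$$

Almost surely none of these products is zero. DE-DistMult and DE-SimplE represent this world in dimension one. Scaling the relation vector drives their logistic, hinge and filtered cross-entropy losses to zero.

**Definition 1.** The *temporal rank* of a model is the dimension of the linear span of its score matrices $\phi^1,\dots,\phi^T\in\mathbb R^{A\times B}$.

Equivalently, the temporal rank is at most $D$ if $\phi^t_{vu}=\langle\Psi(v,u),\tau(t)\rangle$ for some maps $\Psi,\tau$ into $\mathbb R^D$. These maps are unrestricted. They may be lookup tables or deep networks, and may be chosen with full knowledge of the world.

## 3 Existing Approaches

We bound the temporal rank of several models with static entities and embedding dimension $d$. Put $\delta_{vu}=z_v+z_r-z_u$.

**TA-DistMult [11]:** The score is $\langle z_v,z_{r,t},z_u\rangle$, where a recurrent network produces $z_{r,t}$. The temporal rank is at most $d$, even if $z_{r,t}$ is a free vector for every $t$.

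**TComplEx and TNTComplEx [16]:** The score has the form $\operatorname{Re}\langle z_v,z_{r,t},\bar z_u\rangle$ with complex vectors. The temporal rank is at most $2d$.

**ConT [18]:** For a fixed relation, the score is $z_v^{\mathsf T}M_tz_u$ with $M_t\in\mathbb R^{d\times d}$. The temporal rank is at most $d^2$.

**TTransE [13] and HyTE [7]:** We take the forms described in [12], with the Euclidean norm. Squaring the distances does not change rankings. The scores then become $-\|\delta_{vu}+z_t\|^2$ and $-\|(I-z_tz_t^{\mathsf T})\delta_{vu}\|^2$, with temporal ranks at most $d+2$ and $d^2$. Our loss bounds for these two models concern the squared scores.

**Query Encoders:** The score is $\langle h(v,t),z_u\rangle$, where $h$ is an arbitrary function and the candidate vectors $z_u\in\mathbb R^d$ are static. The temporal rank is at most $nd$.

## 4 The Cost of Static Entities

We state our lower bounds in terms of a certificate. It reweights the tuples so that the model's scores carry no linear information about the labels. All proofs are in Appendix A.

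**Definition 2.** A model is *$\delta$-blind* on a world if there are weights $c^t_{vu}\in[0,1]$, with average at least $1-\delta$, such that for every $t$,

$$\sum_{v,u}c^t_{vu}\varepsilon^t_{vu}\phi^t_{vu}=0
\qquad\text{and}\qquad
\sum_uc^t_{vu}\varepsilon^t_{vu}=0\quad\text{for every }v. \tag{2}$$

**Proposition 1.** *Suppose that a model is $\delta$-blind.*

*(a) For every convex $\ell:\mathbb R\to[0,\infty)$ and all thresholds $\theta_{v,t}$,*

$$\frac1{n^2T}\sum_{v,u,t}\ell\big(\varepsilon^t_{vu}(\phi^t_{vu}-\theta_{v,t})\big)\ge(1-\delta)\,\ell(0).$$

*(b) The model ranks at most $\delta T$ timestamps correctly.*

*(c) If $(1-\delta)n\ge2$, the filtered cross-entropy satisfies*

$$\sum_{v,u,t:\ \varepsilon^t_{vu}=1}\ln\Big(1+\sum_{u':\,\varepsilon^t_{vu'}=-1}e^{\phi^t_{vu'}-\phi^t_{vu}}\Big)\ge\frac{(1-\delta)n^2T}{2}\,\ln\frac{(1-\delta)n}{2}.$$

As $\delta\to0$ and $n\to\infty$, the bounds in (a) and (c) are asymptotically the losses of the model that scores every tuple zero.

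### 4.1 Separation

**Theorem 1 (Separation).** *Let $p$ be the power of two with $n^3\le p<2n^3$, and let $T=p^2$. Draw the frequencies independently: uniformly from $\{2\pi k/p:0\le k<p\}$ for heads, and uniformly from $[0,2\pi)$ for tails. With probability at least $1-1/n$, the following holds for all $D$. Every model of temporal rank at most $D$ is $\delta$-blind on the one-sine world, with*

$$\delta=C\left(\frac{(D+n)\ln^8n}{n^2}\right)^{1/3}.$$

Thus halving a convex loss with $\ell(0)>0$, or ranking half of the timestamps correctly, requires temporal rank $\Omega(n^2/\ln^8n)$. No model has temporal rank above $n^2$.

The next theorem removes the common period of the heads and allows any diachronic dimension. In exchange, the exponent depends on the number of timestamps.

**Theorem 2 (Random frequencies).** *Consider DE-SimplE in any dimension, with only temporal features. Fix the amplitudes and relation vectors so that no score on $A\times B$ vanishes identically as a function of the phases. Draw all frequencies and phases independently and uniformly from $[0,2\pi)$, and let the signs of the scores define the world.*

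*Let $q\ge2$ be even and $T\ge n^{2q+1}$. With probability at least $1-1/n$, for all $D$, every model of temporal rank at most $D$ is $\delta$-blind, with*

$$\delta=5\left(\frac{q^2(D+n)^{1+2/q}}{n^2}\right)^{1/3}.$$

For fixed $q\ge4$, the required temporal rank is $\Omega(n^{2q/(q+2)})$. Against query encoders, far fewer timestamps suffice.

**Theorem 3 (Query encoders).** *Let $T\ge3$. Take arbitrary head frequencies, and draw the tail frequencies independently and uniformly from $[0,2\pi)$. With probability at least $1-1/T$, for all $d\ge1$, every query encoder of dimension $d$ is $\delta$-blind on the one-sine world, with*

$$\delta=C\left(\frac{d\ln^4T}{n}+\frac{d^2}{T}\right)^{1/3}.$$

### 4.2 The Balancing Inequality

**Definition 3.** Let $K>0$ and $D\ge1$. A random vector $\varepsilon\in\{\pm1\}^N$ is *$(K,D)$-spread* if every unit vector $a\in\mathbb R^N$ satisfies

$$\mathbb E\,\big(|\langle a,\varepsilon\rangle|-K\big)_+^2\le K^2/D.$$

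The coordinates need not be independent. A snapshot of (1), for example, has $n^2$ coordinates determined by $2n$ bits.

**Theorem 4 (Balancing).** *Let $\varepsilon$ be $(K,D)$-spread, and let $L\subseteq\mathbb R^N$ be a subspace of dimension at most $D$. There are weights $c=c(\varepsilon)\in[0,1]^N$ such that*

$$\sum_ec_e\varepsilon_ey_e=0\quad\text{for all }y\in L,
\qquad
\mathbb E\,\frac1N\sum_ec_e\ge1-5\left(\frac{K^2D}{N}\right)^{1/3}.$$

**Corollary 1.** *Let $S\in\{\pm1\}^{N\times M}$ and $q\ge2$. Suppose that a uniformly random column $\varepsilon$ of $S$ satisfies $\mathbb E|\langle a,\varepsilon\rangle|^q\le\kappa^q$ for every unit vector $a$. Then*

$$\operatorname{sign-rank}(S)\ge\left(\frac{N}{125\,\kappa^2}\right)^{q/(q+2)}.$$

*Moreover, for every $Y\in\mathbb R^{N\times M}$ of rank at most $D$ and every convex $\ell\ge0$,*

$$\frac1{NM}\sum_{e,j}\ell(S_{ej}Y_{ej})\ge\ell(0)\left(1-5\Big(\frac{\kappa^2D^{1+2/q}}{N}\Big)^{1/3}\right).$$

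For $q=2$, the first inequality is Forster's bound up to a constant factor. As $q$ grows, its exponent rises from $1/2$ towards $1$.

## 5 Consequences

### 5.1 Comparative Study

Table 1 combines Theorem 1 with Section 3. Its last row also uses Theorem 3. The upper bounds use one coordinate per pair for the trilinear models, and one coordinate per entity for the others.

**Table 1:** Embedding dimension for ranking at least half of the timestamps correctly in the world of Theorem 1, with high probability.

| Model | Necessary | Sufficient |
|---|---|---|
| DE-DistMult, DE-SimplE | $1$ | $1$ |
| TA-DistMult | $\Omega(n^2/\ln^8n)$ | $n^2$ if $z_{r,t}$ is free |
| TComplEx, TNTComplEx | $\Omega(n^2/\ln^8n)$ | $n^2$ |
| TTransE (Euclidean) | $\Omega(n^2/\ln^8n)$ | not claimed |
| HyTE (Euclidean) | $\Omega(n/\ln^4n)$ | not claimed |
| ConT | $\Omega(n/\ln^4n)$ | $n$ |
| Query encoders | $\Omega(n/\ln^4n)$ | $n$ |

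The diachronic model has $O(n)$ parameters in total. For TComplEx, the entity table alone must have $\Omega(n^3/\ln^8n)$ entries.

### 5.2 Model Variants

**Shared Frequencies:** Suppose that all entities in DE-SimplE use the same frequency vectors, while keeping their own amplitudes and phases. Each of the $2d$ products in the score then lies in a fixed space of functions of time, of dimension at most four. The temporal rank is at most $8d$. Sharing frequencies therefore raises the required dimension from $1$ to $\Omega(n^2/\ln^8n)$.

**One Temporal Side:** The expressivity proof in [12] uses a special case in which $\tilde z_v$ is static. This case has temporal rank at most $2nd$, so it needs $d=\Omega(n/\ln^8n)$. Although it is fully expressive, it loses a nearly linear factor against the full model.

**Sparse Worlds:** About half of the tuples in a one-sine world are true. The separation also holds, with the appropriate scaling, when queries have few answers.

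**Proposition 2.** *Let $s$ divide $n$, and let $T$ be as in Theorem 1. There is a world with at most $s$ answers per query that DE-DistMult represents in dimension four, and on which ranking at least half of the timestamps correctly requires temporal rank at least $ns/(C\ln^8n)-n$. Conversely, every world with at most $s$ answers per query can be ranked correctly at all timestamps with temporal rank at most $(2s+1)n$.*

### 5.3 Beyond Knowledge Graphs

We use Bonami's inequality [20, Chapter 9]: for uniform $x\in\{\pm1\}^m$, a polynomial $f$ of degree at most $k$, and $q\ge2$,

$$\big(\mathbb E|f(x)|^q\big)^{1/q}\le(q-1)^{k/2}\big(\mathbb Ef(x)^2\big)^{1/2}. \tag{3}$$

**Explicit Matrices:** Fix an even $q$ and a binary field of size between $N$ and $2N$. Index the rows by $N$ field elements and the columns by all polynomials of degree below $q$. Let each entry be the sign given by a fixed bit of the evaluation. There are at most $(2N)^q$ columns, and a random column is $q$-wise independent and unbiased. Its $q$th moments are those of uniform signs, so (3) gives $\kappa\le\sqrt q$. The sign-rank is therefore at least $(N/(125q))^{q/(q+2)}$.

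**Sparse Parities:** Let the rows be the $N=\binom mk\ge8$ parities of size $k$, and let the columns be the points of $\{\pm1\}^m$. Take $q=\ln N$, so that $\kappa^2\le\ln^kN$ and $D^{2/q}\le e^2$ for $D\le N$. Consider linear predictors over any fixed map into $\mathbb R^D$. By Corollary 1, halving a convex loss on average over these parities requires $D=\Omega(N/\ln^kN)$. For fixed $k$, this matches the upper bound $N$ up to logarithms. Forster's bound gives $\sqrt N$, for exact representation.

**All Parities:** With $N=2^m$, $q=2$ and $\kappa=1$, halving the average hinge or logistic loss requires $\Omega(2^{m/2})$ features, however large the weights are.

## 6 Related Work

**Temporal KG Embedding:** Full expressivity is known for DE-SimplE [12] and BoxTE [19]; see [4] for a survey of temporal models. These results give sufficient dimensions. Sign-rank has been used to study static KG models [23], and rank limits of static output vectors are known as the softmax bottleneck [24]. We know of no earlier near-optimal separation between diachronic and static entities.

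**Sign-Rank:** Counting shows that most sign matrices have large sign-rank [1, 3], and it gives strong bounds within classes of small VC dimension [2]. It needs many candidate matrices, whereas a one-sine world has only $4n$ parameters. Forster's bound [9] and its factorization-norm refinement [17] apply to individual matrices, but give at most $\sqrt N$ for $N$ rows. Corollary 1 passes this limit for wide matrices. It does not give explicit *square* matrices of sign-rank above $\sqrt N$.

**Lower Bounds for Linear Methods:** Kamath, Montasser and Srebro [14] prove dimension lower bounds for the squared loss without norm constraints. Daniely and Malach [8] treat parities under the hinge loss with a bound on the weights. Corollary 1 covers every non-negative convex margin loss without such a bound.

**Tools:** Lemma 1 below is the reweighting theorem of Cohen et al. [5], a relative of Forster's change of basis. We include a proof. Controlling random signs on the $\ell_1$ ball of a subspace through a change of density and a projection goes back to Talagrand [22]; see also [6]. Lemma 2 rests on the restricted isometry property of bounded orthonormal systems [21, 10]. Our contribution is to turn these tools into a balancing certificate for strongly dependent signs, and to verify its hypothesis for diachronic worlds. SimplE itself is due to Kazemi and Poole [15].

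## 7 Conclusion

Within the class of models that are linear in a time-dependent vector, static entities can be almost as costly as possible. A world generated by one sine per entity can force nearly one dimension per entity pair, even for a modest reduction of a convex training loss.

These results have limits. The worlds are synthetic, and their horizons are much longer than those of current benchmarks. We do not know whether the logarithms are necessary, or whether about $n^2$ timestamps suffice in Theorem 1. We bound convex losses and exact ranking, and we do not exclude a model that gets most signs right while incurring a large convex loss. Finally, the bounds say nothing about decoders whose temporal rank can be large in small dimension, such as $\ell_1$ distances or networks applied jointly to both entities and time.

## A Proof of Theorems and Propositions

### A.1 The Balancing Inequality

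For $s\in\mathbb R^N$ and a subspace $L$, write $sL=\{(s_ey_e)_e:y\in L\}$.

**Lemma 1 ([5]).** *Let $\dim L\le D$ and $\lambda>0$. There is $s\in[0,1]^N$, with at most $D/\lambda$ coordinates different from $1$, such that $z_e^2\le\lambda\|z\|^2$ for every $z\in sL$ and every $e$.*

*Proof.* The case $L=\{0\}$ is trivial. Otherwise write $L=\{(\langle b_e,h\rangle)_e:h\in\mathbb R^{\dim L}\}$. Fix $\rho>0$. For $\xi\in(-\infty,0]^N$, put

$$G(\xi)=\rho I+\sum_e\exp(\xi_e)\,b_eb_e^{\mathsf T},\qquad F(\xi)=\ln\det G(\xi)-\lambda\sum_e\xi_e.$$

The first term of $F$ is bounded below, and the second tends to infinity with $\|\xi\|$. So $F$ has a minimizer $\xi$.

Let $\tau_e=\exp(\xi_e)\,b_e^{\mathsf T}G(\xi)^{-1}b_e$, so that $\partial_eF=\tau_e-\lambda$. Minimality gives $\tau_e\le\lambda$, with equality whenever $\xi_e<0$. Since $\sum_e\tau_e=\operatorname{tr}(I-\rho G^{-1})\le D$, at most $D/\lambda$ coordinates have $\xi_e<0$.

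Set $s_e=\exp(\xi_e/2)$. By Cauchy–Schwarz, for all $h$ and $e$,

$$s_e^2\langle b_e,h\rangle^2\le\tau_e\,h^{\mathsf T}Gh\le\lambda\Big(\rho\|h\|^2+\sum_fs_f^2\langle b_f,h\rangle^2\Big).$$

Let $\rho\to0$ along a sequence on which $s$ converges. The limit has both required properties. ∎

**Proof of Theorem 4.** Put $\eta=(4K^2D/N)^{1/3}$. If $\eta\ge1$, take $c=0$. Otherwise let $\lambda=D/(\eta N)$ and take $s$ from Lemma 1. At least $(1-\eta)N$ coordinates of $s$ equal $1$. Let $P$ be the orthogonal projection onto $sL$. Neither $s$ nor $P$ depends on $\varepsilon$.

*Step 1: geometry of $sL$.* Column $e$ of $P$ lies in $sL$. Its squared norm and its $e$th entry both equal $P_{ee}$, so Lemma 1 gives $P_{ee}\le\lambda$. Also $\sum_eP_{ee}\le D$. For $z\in sL$ we have $\|z\|^2\le\|z\|_\infty\|z\|_1\le\sqrt\lambda\,\|z\|\,\|z\|_1$, and hence

$$\|z\|\le\sqrt\lambda\,\|z\|_1. \tag{4}$$

*Step 2: correlation with $\varepsilon$.* Write $P\varepsilon=f+g$, where $f$ is obtained by clipping each coordinate to $[-K\sqrt\lambda,K\sqrt\lambda]$. We have $(P\varepsilon)_e=\sqrt{P_{ee}}\,\langle a_e,\varepsilon\rangle$ for a fixed unit vector $a_e$. Since $P_{ee}\le\lambda$,

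$$|g_e|\le\sqrt{P_{ee}}\,\big(|\langle a_e,\varepsilon\rangle|-K\big)_+.$$

The spread condition now gives $\mathbb E\|g\|^2\le\sum_eP_{ee}K^2/D\le K^2$.

Put $\beta=\sqrt\lambda\,(K+\|g\|)$. Then $\mathbb E\beta\le2K\sqrt\lambda=\eta$. By (4), every $z\in sL$ satisfies

$$|\langle z,\varepsilon\rangle|=|\langle z,f+g\rangle|\le K\sqrt\lambda\,\|z\|_1+\|z\|\,\|g\|\le\beta\|z\|_1.$$

*Step 3: duality.* By Hahn–Banach, the functional $z\mapsto\langle z,\varepsilon\rangle$ extends from $sL$ to $(\mathbb R^N,\|\cdot\|_1)$ with norm at most $\beta$. So there is a vector $h$ with $\|h\|_\infty\le\beta$ and $\varepsilon-h\perp sL$.

If $\beta>1$, set $c=0$. Otherwise set

$$c_e=\frac{s_e(1-\varepsilon_eh_e)}{1+\beta}\in[0,1].$$

Then $c_e\varepsilon_e=s_e(\varepsilon_e-h_e)/(1+\beta)$, so $\sum_ec_e\varepsilon_ey_e=0$ for all $y\in L$. Moreover,

$$\frac1N\sum_ec_e\ge(1-\eta)\frac{1-\beta}{1+\beta}\ge1-\eta-2\beta.$$

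The lower bound $1-\eta-2\beta$ also holds when $\beta>1$. Its expectation is at least $1-3\eta$, and $3\cdot4^{1/3}<5$. ∎

**Proof of Corollary 1.** The case $Y=0$ is trivial, so let $D\ge1$. For $Z\ge0$ we have $(Z-K)_+^2\le Z^q/K^{q-2}$. Consequently,

$$\mathbb E|\langle a,\varepsilon\rangle|^q\le\kappa^q\ \text{ for all unit }a\quad\Longrightarrow\quad\varepsilon\text{ is }(\kappa D^{1/q},D)\text{-spread}. \tag{5}$$

Apply Theorem 4 to the column space of $Y$. We obtain weights $c_{ej}\in[0,1]$ with $\sum c_{ej}S_{ej}Y_{ej}=0$ and with average at least $1-5(\kappa^2D^{1+2/q}/N)^{1/3}$. Non-negativity of $\ell$ and Jensen's inequality give

$$\sum\ell(S_{ej}Y_{ej})\ge\sum c_{ej}\,\ell(S_{ej}Y_{ej})\ge\ell(0)\sum c_{ej}.$$

This is the loss bound. If every $S_{ej}Y_{ej}$ is positive, then all the weights vanish. This forces $125\kappa^2D^{1+2/q}\ge N$, which is the sign-rank bound. ∎

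### A.2 Blindness

**Proof of Proposition 1.** (a) By (2), the $c$-weighted sum of the margins $\varepsilon^t_{vu}(\phi^t_{vu}-\theta_{v,t})$ is zero for each $t$. Apply Jensen's inequality as in the preceding proof.

(b) If $t$ is ranked correctly, some thresholds make all margins at time $t$ positive. Their weighted sum is zero, so $c^t=0$. This can happen for at most $\delta T$ timestamps.

(c) Fix $(v,t)$. By (2), the true tails and the false tails have the same total weight, say $W_{v,t}$. If $W_{v,t}>0$, let $\mu_{v,t}$ be the weighted mean score of the false tails. Since $c\le1$, convexity gives

$$\sum_{u'\text{ false}}e^{\phi^t_{vu'}}\ge W_{v,t}\,e^{\mu_{v,t}}.$$

So the loss of a true tail $u$ is at least $\ln W_{v,t}+\mu_{v,t}-\phi^t_{vu}$. Multiply by $c^t_{vu}$ and sum over all facts. The score terms cancel by (2). Since losses are non-negative, the total loss is at least $\sum_{v,t}W_{v,t}\ln W_{v,t}$, with $0\ln0=0$.

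The average of $W_{v,t}$ is at least $(1-\delta)n/2\ge1$. The function $x\ln x$ is convex, and it is increasing for $x\ge1$. The claim follows. ∎

We record how Theorem 4 produces blindness. Suppose that $\varepsilon^t$, for uniform $t\in[T]$, is $(K,D')$-spread with $D'=\min(n^2,D+n)$. Given a model of temporal rank at most $D$, let $L$ be spanned by its score matrices and the $n$ indicator matrices of the rows. Then $\dim L\le D'$, and Theorem 4 gives both identities in (2). The model is therefore $\delta$-blind with

$$\delta=5\big(K^2D'/n^2\big)^{1/3}. \tag{6}$$

Being spread is a property of the world alone, so this conclusion holds for all models simultaneously.

### A.3 Separation

We use the following case of [10, Theorem 12.31]. Let $X\in\{\pm1\}^{n\times p}$ have independent, identically distributed rows with $\mathbb EX_{vi}X_{vj}=0$ for $i\ne j$. If $n\ge C_0k\ln^4p$, then with probability at least $1-p^{-\ln^3p}$, every submatrix formed by at most $k$ columns has squared operator norm at most $2n$.

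**Lemma 2.** *Let $p\ge3$, and let $X$ be as above, with columns $x_1,\dots,x_p$. Put $K=C_1\ln^2p$, where $C_1\ge3$ is large enough. With probability at least $1-p^{-\ln^3p}$, every real matrix $M$ with $n$ columns satisfies*

$$\frac1p\sum_i\|Mx_i\|^2\,\mathbf 1\big[\|Mx_i\|>K\|M\|\big]\le\frac{2n}p\|M\|^2, \tag{7}$$

$$\frac1p\sum_i\|Mx_i\|^2\le\Big(K^2+\frac{2n}p\Big)\|M\|^2. \tag{8}$$

*Proof.* Let $k=\max(1,\lfloor n/(C_0\ln^4p)\rfloor)$, and choose $C_1$ so that $K^2\ge4C_0\ln^4p\ge2n/k$. The operator norm bound holds with the stated probability; for $k=1$ it always holds. On this event, for $|J|\le k$,

$$\sum_{i\in J}\|Mx_i\|^2\le2n\|M\|^2.$$

Hence fewer than $k$ indices satisfy $\|Mx_i\|>K\|M\|$. Taking $J$ to be the set of these indices proves (7). Inequality (8) follows from (7). ∎

We also need an observation about sines. Let $b$ be uniform on $[0,2\pi)$ and independent of $w$. Modulo $2\pi$, the variable $wt+b$ is uniform and independent of $w(t'-t)$. If the law of $w(t'-t)$ modulo $2\pi$ is invariant under adding $\pi$, it follows that

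$$\mathbb E\big[\operatorname{sgn}\sin(wt+b)\cdot\operatorname{sgn}\sin(wt'+b)\big]=0. \tag{9}$$

This invariance holds in two cases:

- The frequency $w$ is uniform on $[0,2\pi)$, and $t\ne t'$ are integers.
- The frequency $w$ is a uniform multiple of $2\pi/p$, where $p$ is a power of two, and $t\not\equiv t'\pmod p$. Then $w(t'-t)$ is uniform on a nontrivial subgroup of even order, which contains $\pi$.

**Proof of Theorem 1.** Write $t=i+pj$ with $i\in[p]$ and $0\le j<p$. The heads have period $p$, so their sign vector $x_i\in\{\pm1\}^A$ depends only on $i$. Let $y_{ij}\in\{\pm1\}^B$ be the sign vector of the tails. Then $\varepsilon^t=x_iy_{ij}^{\mathsf T}$.

By (9), Lemma 2 applies to the matrix with columns $(x_i)_i$. For each fixed $i$, it also applies to the matrix with columns $(y_{ij})_j$. Since $p\ge8$, all $p+1$ conclusions hold with probability at least $1-(p+1)p^{-\ln^3p}\ge1-1/n$.

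Fix such an outcome. From now on, expectations are over uniform $i$ and $j$. Note that $K^2\ge8$ and $K^2+2n/p\le2K^2$.

Let $a\in\mathbb R^{A\times B}$ have $\|a\|=1$. Put $\rho_i=\|a^{\mathsf T}x_i\|$ and $Z=|\langle a,\varepsilon^t\rangle|=|x_i^{\mathsf T}a\,y_{ij}|$. Lemma 2 for the heads, with $M=a^{\mathsf T}$, gives

$$\mathbb E_i\,\rho_i^2\,\mathbf 1[\rho_i>K]\le\frac{2n}p,\qquad\mathbb E_i\,\rho_i^2\le2K^2.$$

For each $i$, Lemma 2 for the tails, with $M=x_i^{\mathsf T}a$, gives

$$\mathbb E_j\,Z^2\,\mathbf 1[Z>K\rho_i]\le\frac{2n}p\rho_i^2,\qquad\mathbb E_j\,Z^2\le2K^2\rho_i^2.$$

If $Z>K^2$, then $\rho_i>K$ or $Z>K\rho_i$. Therefore

$$\mathbb E\,(Z-K^2)_+^2\le\mathbb E\,Z^2\,\mathbf 1[Z>K^2]\le2K^2\cdot\frac{2n}p+\frac{2n}p\cdot2K^2\le\frac{8K^2}{n^2}\le\frac{K^4}{n^2}.$$

So the random snapshot is $(K^2,D')$-spread for every $D'\le n^2$. Since $K^4=O(\ln^8n)$, the theorem follows from (6). ∎

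**Proof of Theorem 2.** At each fixed $t$, the arguments $wt+b$ of all features are independent and uniform modulo $2\pi$. Each score is a nonzero trigonometric polynomial in these arguments, so it is almost surely nonzero. For $t\ne t'$, each pair $(wt+b,\,wt'+b)$ is uniform on the two-dimensional torus. The snapshots $\varepsilon^1,\dots,\varepsilon^T$ are thus identically distributed and pairwise independent. Let $\varepsilon^*$ have their common law.

Adding $\pi$ to all phases of one entity negates its row or column of scores and preserves the law. Hence $\varepsilon^*$ has the same law as $(x_vy_u\varepsilon^*_{vu})_{v,u}$, where $x,y$ are uniform sign vectors independent of each other and of $\varepsilon^*$. Condition on $\varepsilon^*$ and apply (3) with $k=2$. For $\|a\|=1$ this gives

$$\mathbb E\langle a,\varepsilon^*\rangle^q\le(q-1)^q.$$

Now consider the tensor

$$\Delta=\frac1T\sum_t(\varepsilon^t)^{\otimes q}-\mathbb E\,(\varepsilon^*)^{\otimes q}.$$

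It has $n^{2q}$ entries. By pairwise independence, each has mean zero and variance at most $1/T$. So $\mathbb E\|\Delta\|^2\le1/n$, and $\|\Delta\|\le1$ with probability at least $1-1/n$. On this event, every unit $a$ satisfies

$$\frac1T\sum_t\langle a,\varepsilon^t\rangle^q=\mathbb E\langle a,\varepsilon^*\rangle^q+\langle a^{\otimes q},\Delta\rangle\le(q-1)^q+1\le q^q.$$

Since $q$ is even, (5) applies with $\kappa=q$. The theorem follows from (6). ∎

**Proof of Theorem 3.** Write $\varepsilon^t_{vu}=x^t_vy^t_u$. By (9), Lemma 2 applies to the columns $y^1,\dots,y^T$ with $p=T$. It fails with probability at most $T^{-\ln^3T}\le1/T$.

Put $D=d+1$ and $K'=(K^2+2nD/T)^{1/2}$. By (7), for every unit $a\in\mathbb R^B$,

$$\mathbb E_t\big(|\langle a,y^t\rangle|-K'\big)_+^2\le\frac{2n}T\le\frac{K'^2}D.$$

So $y^t$ is $(K',D)$-spread. Let $L\subseteq\mathbb R^B$ be spanned by the constant vector and the $d$ coordinate functions of $u\mapsto z_u$. Every row of every score matrix lies in $L$.

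Take $c(y^t)$ from Theorem 4 with $N=n$, and put $c^t_{vu}=c_u(y^t)$. Since $x_v^t$ is constant along row $v$, both identities in (2) hold. The model is $\delta$-blind with

$$\delta=5\Big(\frac{K'^2D}n\Big)^{1/3}=5\Big(\frac{K^2D}n+\frac{2D^2}T\Big)^{1/3}.$$

Since $K^2=O(\ln^4T)$ and $D\le2d$, this proves the theorem. ∎

### A.4 Sparse Worlds

**Proof of Proposition 2.** Fix frequencies and phases for which the proof of Theorem 1 succeeds. Split $A$ and $B$ into $n/s$ matched pairs of blocks of size $s$. Give each pair of blocks its own angle in $[0,2\pi)$, and let $\vartheta_v$ be the angle of entity $v$. Define the world by the signs of

$$\sin(w_vt+b_v)\sin(w_ut+b_u)+R\,(\cos\vartheta_v\cos\vartheta_u+\sin\vartheta_v\sin\vartheta_u-1).$$

This is a DE-DistMult score with one temporal feature and three static features. For large $R$, all tuples outside matched blocks are false. Inside matched blocks, the world agrees with (1). Each query has at most $s$ answers.

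Restricting a spread vector to a subset of its coordinates leaves it spread. Given a model of temporal rank $D$, restrict its score matrices and the row indicators to the $N=ns$ pairs inside matched blocks. Apply Theorem 4 to their span, with spread parameters $K^2$ and $D'=\min(ns,D+n)$.

As in Proposition 1(b), the weights vanish at every correctly ranked timestamp. If at least half of the timestamps are ranked correctly, then

$$5\big(K^4D'/(ns)\big)^{1/3}\ge\tfrac12.$$

Thus $D+n\ge ns/(1000K^4)$, which is the lower bound.

For the converse we use the polynomial construction of [1]. Identify $B$ with $[n]$ and set

$$\phi^t_{vu}=-\prod_{u':\,\varepsilon^t_{vu'}=1}(u-u')^2.$$

True tails score zero and false tails score below zero. Each row is a polynomial in $u$ of degree at most $2s$, so the temporal rank is at most $(2s+1)n$. ∎
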